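# A $p^{3/2}$ Communication Law for Gradient-Based Convex Team Decision Making with Known, Bounded Coupling

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how many bits $p$ agents must exchange to minimise a common convex objective when each can evaluate only its own block of the gradient. Decisions are bounded and of fixed dimension. The only further structure is a known bound on each block of the Hessian, with row sums bounded independently of $p$. For a fixed expected loss $\varepsilon$ per agent, a protocol with shared randomness sends $O(p^{3/2})$ bits in total over point-to-point links, even if every pair of agents is coupled. If all pairs have the same coupling bound, it sends $O(p)$ bits. For small $\varepsilon$, and with internal curvature of order $1/\varepsilon$ allowed, both orders are worst-case optimal among protocols making at most $e^{\varepsilon\sqrt p}/p$ gradient evaluations per agent. Under a similar limit on evaluations, nearly $p^2$ bits become necessary without randomisation, without prior knowledge of the couplings, or without a common objective.**

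## I. Introduction

This paper studies how the communication needed for a team decision [2] grows with the size of the team. The setting is that of Mathews, Durrant-Whyte and Prokopenko [1]. Each of $p$ agents controls one block of the decision vector and can evaluate the corresponding block of the gradient. The coupling $K_{ij}$ between two agents bounds the cross derivative of the objective.

In [1], an agent's step size is governed by a delay-weighted sum of its couplings, so it need not shrink as the team grows. The communication does grow, because every agent keeps a copy of every decision to which it is coupled. A heuristic in [1] lowers the rate on weak links and estimates the couplings on-line. This leaves open whether bounded total coupling allows a team to avoid all-to-all communication.

Existing results fall into three groups. The first bounds iterations, time or rounds in terms of couplings and delays [3]–[7], without seeking to reduce the number of pairs that communicate. The second counts bits when the objective is a sum of private functions [8]–[10]. A team is different, because an interaction is visible to all the agents taking part in it. The third saves communication through special structure, such as a low-dimensional aggregate [11], pairwise terms [12] or interchangeable agents [13]. Weak interactions without such structure appear in Lipschitz games [14], for which payoff queries have been counted [15].

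There are three contributions, all for convex objectives with bounded decisions and bounded total coupling per agent.

1. When the coupling bounds are known, a randomised protocol reaches an expected loss $\varepsilon\ge p^{-1/2}$ per agent with about $p^{3/2}/\varepsilon$ bits. It uses fewer when every individual coupling is small.
2. A matching worst-case lower bound holds for small $\varepsilon$ and internal curvature $2/\varepsilon$. It allows arbitrary coding and relaying, provided that each agent makes at most $e^{\varepsilon\sqrt p}/p$ gradient evaluations.
3. Under a similar limit, the saving is shown to require randomisation, prior knowledge of the couplings and a common objective. It also requires some agent to read a number of bits proportional to $p$.

The saving comes from the symmetry of cross derivatives, which characterises potential games [16]. By differencing its *own* gradient, an agent can measure its influence on the gradient of *every other* agent. A small random sample of well-informed agents can therefore correct the stale gradients of the whole team.

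Several tools are borrowed. A gradient difference is divided among agents along a segment, as in the Aumann–Shapley value [17], and is sampled as in variance reduction [18], [19]. Gradients are evaluated at running averages [20], [21], and replies use unbiased rounding [22]. The lower bound uses functions that are flat until a hidden direction is found [23], with an encoding argument in the spirit of [24].

Section II defines the problem and states the results. Section III constructs the protocol, and Section IV proves the lower bounds. Section V concludes.

## II. Decentralised Decision Making

Agent $i\in\{1,\dots,p\}$, where $p\ge2$, chooses $\mathbf v_i\in\mathcal V_i\subset\mathbb R^{d_i}$, with $d_i\le d$. The team seeks to minimise $J$ over $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_p$. A minimiser is denoted by $\mathbf v^*$. Norms are Euclidean for vectors and spectral for matrices.

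*Assumption 1 (Decisions):* Each $\mathcal V_i$ is closed and convex, contains $0$, and lies in the unit ball.

*Assumption 2 (Objective Function):* $J$ is convex and twice continuously differentiable on the product $\mathcal B$ of the balls $\{\|\mathbf v_i\|\le2\}$.

*Assumption 3 (Coupling):* Throughout $\mathcal B$,
$$\|\nabla^2_{ii}J\|\le L,\qquad \|\nabla^2_{ij}J\|\le K_{ij}\quad(i\ne j),$$
where $K$ is symmetric with zero diagonal and, for some $\beta\in[1/p,1]$,
$$\sum_j K_{ij}\le1,\qquad K_{ij}\le\beta. \tag{1}$$

A random decision $\hat{\mathbf v}\in\mathcal V$ is *$\varepsilon$-optimal* if
$$\mathbb E\,J(\hat{\mathbf v})-J(\mathbf v^*)\le\varepsilon p .$$

The unit bounds only fix a scale. For row sums $\kappa$ and decisions of radius $R$, replace $\varepsilon,\beta,L$ by $\varepsilon/(\kappa R^2),\beta/\kappa,L/\kappa$. The choice $\beta=1$ imposes nothing beyond the row sums.

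### A. Communication

*Assumption 4 (Protocols):* Each agent runs a program that may depend on $K$, the scalar parameters, the dimensions, its feasible set and a shared random seed. Local arithmetic is exact and free. At each step an agent may:

- *query* $\nabla_iJ$ at any point of $\mathcal B$;
- send a bit string to any one agent;
- wait for and read one bit, either from a named sender or from an inbox in which strings queue on arrival;
- halt with a decision $\hat{\mathbf v}_i\in\mathcal V_i$.

Given the seed, an agent's next step depends only on the query answers and bits it has obtained. Sender names and time stamps, if needed, must therefore be written into messages.

A protocol is $\varepsilon$-optimal if all agents halt with an $\varepsilon$-optimal decision for every admissible $J$, whatever the finite delays. Its *cost* is the expected total number of bits sent, in the worst case over $J$. For the lower bounds it is enough to let the agents take steps in cyclic order, with immediate delivery.

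### B. Communication Results

Define
$$M=\min\Big\{\frac{p^{3/2}}{\varepsilon},\ \frac{\beta p^2}{\varepsilon^2}\Big\},\qquad \lambda=\ln\frac{2d(1+L)}{\varepsilon}.$$

*Theorem 1 (Sufficient Communication):* Let Assumptions 1–4 hold and let $p^{-1/2}\le\varepsilon\le1$. There is an $\varepsilon$-optimal protocol of cost $O(d^2\lambda^2M)$. It has $\lceil16/\varepsilon^2\rceil$ rounds, and its number of queries is polynomial in $p$, $d$ and $L$.

*Theorem 2 (Necessary Communication):* There is an absolute constant $c>0$ with the following property. Let $Q\ge1$, $\beta\in[1/p,1]$ and
$$\frac{\ln(pQ)}{\sqrt p}\le\varepsilon\le c .$$
Take $\mathcal V_i=[-1,1]$ and $L=2/\varepsilon$. For some matrix $K$ satisfying (1), every $\varepsilon$-optimal protocol with at most $Q$ queries per agent has cost at least $cM$.

Thus, for fixed small $\varepsilon$, fixed $d$, fixed $L\ge2/\varepsilon$ and polynomially many queries, the worst-case cost is
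$$\Theta\big(\min\{p^{3/2},\ \beta p^2\}\big),$$
with no logarithmic gap in $p$. If all couplings are at most $1/p$, the average agent sends a bounded number of bits. If only the row sums are bounded, it must send order $\sqrt p$ bits in the worst case. The dependence on $\varepsilon$ matches up to $\lambda^2$, down to the accuracy at which the lower bound is nearly $p^2$.

The exponent $3/2$ does not require global knowledge of $K$.

*Theorem 3 (Local Knowledge):* Under the conditions of Theorem 1, suppose that agent $i$ is given only row $i$ of $K$. There is an $\varepsilon$-optimal protocol with polynomially many queries and cost $O\big(d^2(\lambda+\ln p)\,p^{3/2}/\varepsilon^2\big)$.

The last result identifies what cannot be given up.

*Theorem 4 (Necessary Ingredients):* There is an absolute constant $c>0$ such that the following holds for all large $p$. Take $\mathcal V_i=[-1,1]$ and $L=2$, and allow each agent at most $Q$ queries, where $1\le Q\le e^{cp}$.

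(a) If $K_{ij}=1/p$ for all $i\ne j$, every deterministic $c$-optimal protocol has cost at least $cp^2$.

(b) For the same $K$, every $c$-optimal protocol has a run in which some agent reads at least $cp$ bits.

(c) If the agents know nothing about $K$ except that its row sums are at most 1, every $c$-optimal protocol has cost at least $cp^2/\ln(pQ)$.

(d) Suppose instead that agent $i$ has its own objective $J_i$ and queries $F_i=\partial_iJ_i$. Consider the games in which $F$ is $\frac12$-strongly monotone, $|\partial_iF_i|\le2$, and $|\partial_jF_i|\le1/p$ for $j\ne i$. A protocol achieving $\mathbb E\|\hat{\mathbf v}-\mathbf v^*\|^2\le cp$ on all of them, where $\mathbf v^*$ is the Nash equilibrium, has cost at least $cp^2$.

If $F$ in part (d) is the gradient of a common objective, Theorem 1 and strong convexity achieve the same accuracy with $O(p)$ bits. A common objective therefore saves a factor of order $p$.

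## III. Gradient Estimation by Audits

The protocol treats strong and weak couplings differently. Pairs coupled above a threshold $\theta$ exchange decisions directly. The remaining error is estimated by $m$ randomly chosen *auditors* in each round. Set
$$T=\Big\lceil\frac{16}{\varepsilon^2}\Big\rceil,\qquad \gamma=\frac1{2\sqrt T},\qquad \rho=\frac1{\sqrt d\,T(1+L)},$$
$$\theta=\min\Big\{\beta,\frac{\varepsilon}{\sqrt p}\Big\},\qquad m=\lceil36dp\theta\rceil. \tag{2}$$
Then $\theta\ge1/p$, $m\le37dp\theta$ and $M=p^2\theta/\varepsilon^2$.

### A. Local Decision Refinement

Let $h_i(\mathbf v_i)$ be the value of $J$ with all other blocks set to zero. Agent $i$ can evaluate $\nabla h_i$, and (1) gives
$$\|\nabla_iJ(\mathbf v)-\nabla h_i(\mathbf v_i)\|\le1\quad\text{for }\mathbf v\in\mathcal V. \tag{3}$$

Start from $\mathbf v_i(0)=\mathbf w_i(1)=0$. In round $t$, agent $i$ finds $\mathbf z_i(t)\in\mathcal V_i$ such that, with
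$$\mathbf v_i(t)=\tfrac{t-1}{t}\,\mathbf v_i(t-1)+\tfrac1t\,\mathbf z_i(t), \tag{4}$$
every $\mathbf u\in\mathcal V_i$ satisfies
$$\Big\langle\nabla h_i(\mathbf v_i(t))+\frac{\mathbf z_i(t)-\mathbf w_i(t)}{\gamma},\ \mathbf z_i(t)-\mathbf u\Big\rangle\le\frac1T. \tag{5}$$
It then obtains an estimate $\hat{\mathbf g}_i(t)$ of $\nabla_iJ(\mathbf v(t))$ and sets
$$\mathbf r_i(t)=\hat{\mathbf g}_i(t)-\nabla h_i(\mathbf v_i(t)),\qquad \mathbf w_i(t+1)=\mathbf z_i(t)-\gamma\mathbf r_i(t). \tag{6}$$

Condition (5) needs no communication. The left vector in (5) is the gradient of
$$\psi(\mathbf z)=t\,h_i\big(\tfrac{t-1}t\mathbf v_i(t-1)+\tfrac1t\mathbf z\big)+\frac{\|\mathbf z-\mathbf w_i(t)\|^2}{2\gamma},$$
whose curvature lies between $1/\gamma$ and $L'=L+1/\gamma$. Projected gradient descent with step $1/L'$ contracts by the factor $1-1/(1+\gamma L)$. After a step from $\mathbf z$ to $\mathbf z^+$, the projection inequality gives $\langle\nabla\psi(\mathbf z^+),\mathbf z^+-\mathbf u\rangle\le4L'\|\mathbf z^+-\mathbf z\|$. Hence $O((1+L)\lambda)$ queries achieve (5).

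Write $\mathbb E_t$ for expectation conditional on the random choices of all earlier rounds. These choices determine $\mathbf z(t)$ and $\mathbf v(t)$.

*Lemma 1 (Convergence):* The decision $\mathbf v(T)$ is $\varepsilon$-optimal if, for all $i$ and $t$,
$$\|\mathbb E_t\hat{\mathbf g}_i(t)-\nabla_iJ(\mathbf v(t))\|\le\frac2T,\qquad \mathbb E_t\|\hat{\mathbf g}_i(t)-\mathbb E_t\hat{\mathbf g}_i(t)\|^2\le1. \tag{7}$$

*Proof:* Put $E(t)=J(\mathbf v(t))-J(\mathbf v^*)$. As in [20], [21], convexity and (4) give
$$\begin{aligned}tE(t)-(t-1)E(t-1)&\le\big\langle\nabla J(\mathbf v(t)),\ \mathbf v(t)-\mathbf v^*+(t-1)(\mathbf v(t)-\mathbf v(t-1))\big\rangle\\&=\langle\nabla J(\mathbf v(t)),\ \mathbf z(t)-\mathbf v^*\rangle.\end{aligned} \tag{8}$$
Suppressing the argument $t$, (5) and (6) imply
$$\langle\nabla h_i(\mathbf v_i),\mathbf z_i-\mathbf v_i^*\rangle\le\frac1T+\frac{\|\mathbf w_i-\mathbf v_i^*\|^2-\|\mathbf z_i-\mathbf v_i^*\|^2}{2\gamma},$$
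$$\langle\mathbf r_i,\mathbf z_i-\mathbf v_i^*\rangle=\frac{\|\mathbf z_i-\mathbf v_i^*\|^2-\|\mathbf w_i(t+1)-\mathbf v_i^*\|^2}{2\gamma}+\frac\gamma2\|\mathbf r_i\|^2 .$$
By (3) and (7), $\mathbb E\|\mathbf r_i\|^2\le(1+2/T)^2+1\le4$. Adding the two relations and summing over $t$ gives
$$\sum_{t=1}^T\mathbb E\langle\hat{\mathbf g}_i(t),\mathbf z_i(t)-\mathbf v_i^*\rangle\le1+\frac1{2\gamma}+2\gamma T=1+2\sqrt T.$$
Replacing the estimates by the true gradients adds at most 4. Summing (8) now yields $\mathbb E\,E(T)\le p(5/T+2/\sqrt T)\le\varepsilon p$. ∎

### B. Communication Rates

Let $\tilde{\mathbf v}_j(t)$ be $\mathbf v_j(t)$ with each coordinate rounded towards zero to a multiple of $\rho$. It lies in the unit ball, takes $b=O(d\lambda)$ bits, and satisfies
$$\|\tilde{\mathbf v}_j(t)-\mathbf v_j(t)\|\le\frac1{T(1+L)}. \tag{9}$$

Let $[t]_\ell$ be the integer obtained by keeping the leading $\ell$ binary digits of $t$ and setting the rest to zero. In particular $[t]_0=0$. Let $\ell_{ij}$ be the least $\ell\ge0$ with $K_{ij}\le2^\ell\theta$.

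Agent $j$ sends $\tilde{\mathbf v}_j(t)$ to agent $i$ whenever $[t]_{\ell_{ij}}=t$. Agent $i$ therefore holds the local copy ${}^i\mathbf v(t)$ with blocks
$${}^i\mathbf v_i(t)=\tilde{\mathbf v}_i(t),\qquad {}^i\mathbf v_j(t)=\tilde{\mathbf v}_j([t]_{\ell_{ij}})\quad(j\ne i). \tag{10}$$
Its error is denoted by $\Delta^i=\tilde{\mathbf v}(t)-{}^i\mathbf v(t)$. Let $\tau=O(\lambda)$ be the number of binary digits of $T$.

*Lemma 2 (Staleness):* The link from $j$ to $i$ carries at most $\tau K_{ij}/\theta$ of these messages, and none if $K_{ij}\le\theta$. In every round,
$$K_{ij}\|\Delta^i_j\|\le A_{ij}:=6\min\{K_{ij},\theta\}. \tag{11}$$

*Proof:* Write $\ell=\ell_{ij}$. Nothing is sent if $\ell=0$. Otherwise, at most $2^{\ell-1}<K_{ij}/\theta$ integers of each binary length satisfy $[t]_\ell=t$.

Let $t'=[t]_\ell$. If $t'=t$, then $\Delta^i_j=0$. If $t'<t$, then $2^\ell\le T$ and $(t-t')/t\le2^{1-\ell}$. Since (4) is a running average in the unit ball, $\|\mathbf v_j(t)-\mathbf v_j(t')\|\le2(t-t')/t$. Together with (9), this gives $\|\Delta_j^i\|\le6\cdot2^{-\ell}$, and (11) follows. ∎

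### C. Audits

In each round the seed selects auditors $j_1,\dots,j_m$ independently and uniformly. Every agent $k$ sends each auditor the at most $\tau$ vectors $\tilde{\mathbf v}_k([t]_\ell)$, $\ell\ge1$. Since $K$ is known, an auditor can reconstruct every local copy (10).

For each audit, the auditor $j$ draws a fresh $\xi$ uniformly from $[0,1]$ and puts $\mathbf u^i={}^i\mathbf v+\xi\Delta^i$. Let $\mathbf e_{ik}$ be the unit vector of coordinate $k$ in block $i$. For every $i$ and $k$, the auditor computes
$$c_{ij}^k=\frac1\rho\big\langle\Delta^i_j,\ \nabla_jJ(\mathbf u^i+\rho\mathbf e_{ik})-\nabla_jJ(\mathbf u^i)\big\rangle. \tag{12}$$
This is a signed version of the finite difference used in [1] to estimate coupling. It involves only the auditor's own gradient.

By (11), and since $\Delta^i_i=0$, we have $|c^k_{ij}|\le A_{ij}$. The auditor rounds $c_{ij}^k$ at random to $\pm A_{ij}$, preserving its mean, and sends the sign to agent $i$. Writing $\hat{\mathbf c}_i^{(a)}$ for the vector obtained from audit $a$, agent $i$ forms
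$$\hat{\mathbf g}_i(t)=\nabla_iJ({}^i\mathbf v(t))+\frac pm\sum_{a=1}^m\hat{\mathbf c}_i^{(a)}. \tag{13}$$

*Lemma 3 (Audit Accuracy):* The estimate (13) satisfies (7).

*Proof:* Define $\delta_{ik}(\mathbf u)=[J(\mathbf u+\rho\mathbf e_{ik})-J(\mathbf u)]/\rho$. This differs from the corresponding partial derivative by at most $L\rho/2$. By the chain rule,
$$\sum_jc^k_{ij}=\frac{d}{d\xi}\,\delta_{ik}({}^i\mathbf v+\xi\Delta^i).$$
Coordinate $k$ of the second term of (13) therefore has mean $\delta_{ik}(\tilde{\mathbf v})-\delta_{ik}({}^i\mathbf v)$. Consequently
$$\|\mathbb E_t\hat{\mathbf g}_i-\nabla_iJ(\tilde{\mathbf v})\|\le\sqrt d\,L\rho\le1/T.$$
By (1) and (9), $\|\nabla_iJ(\tilde{\mathbf v})-\nabla_iJ(\mathbf v)\|\le1/T$. This proves the bound on the bias.

The audits are independent, so the variance is at most
$$\frac{p^2}{m}\cdot\frac1p\sum_jdA_{ij}^2\ \le\ \frac{36dp\theta}{m}\sum_jK_{ij}\ \le\ 1. \tag{14}$$
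∎

### D. Communication Cost

The complete protocol is given in Fig. 1. It needs no clock, although agents wait for the messages due in each round.

> **for** $t=1,\dots,T$ **do**
> 1. Compute $\mathbf z_i(t)$ and $\mathbf v_i(t)$ from (4) and (5).
> 2. Send $\tilde{\mathbf v}_i(t)$ to each $j\ne i$ with $[t]_{\ell_{ij}}=t$.
> 3. Send the vectors $\tilde{\mathbf v}_i([t]_\ell)$, $\ell\ge1$, to the auditors.
> 4. If chosen as an auditor, evaluate (12) and send the rounded replies.
> 5. Read the messages due, form (13) and apply (6).
>
> **return** $\mathbf v_i(T)$

Fig. 1. Audit protocol for agent $i$.

*Proof of Theorem 1:* Lemmas 1 and 3 give $\varepsilon$-optimality.

If $\theta=\beta$, no direct messages are sent. Otherwise $\theta=\varepsilon/\sqrt p$, and by Lemma 2 they use at most $b\tau p/\theta=b\tau M$ bits. The audits use at most $Tmp(\tau b+d)$ bits, and $Tmp=O(dM)$. The total is $O(d^2\lambda^2M)$.

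Each audit takes at most $(d+1)p$ queries. Since $T\le17p$ and $m\le37dp$, the number of queries is polynomial. ∎

### E. Local Knowledge of the Coupling

*Proof of Theorem 3:* Take $\theta=p^{-1/2}$ and $m=\lceil36dp\theta\rceil$. Let $\mathcal N_i=\{j:K_{ij}>\theta\}$, so that $|\mathcal N_i|\le\sqrt p$. Agent $i$ receives $\tilde{\mathbf v}_j(t)$ from each $j\in\mathcal N_i$ in every round, and sets the other foreign blocks of its copy to zero. Then (11) holds. Each auditor receives $\tilde{\mathbf v}(t)$.

The quantity (12) vanishes unless $0<K_{ij}\le\theta$. For such pairs, auditor $j$ serves agent $i$ with probability $\pi_{ij}=K_{ij}/\theta$, independently across audits. Both agents know $\pi_{ij}$, so the seed can make this choice. A served agent sends the list $\mathcal N_i$, which lets the auditor reconstruct its copy, and divides the reply by $\pi_{ij}$.

The mean of (13) is unchanged. The second moment of a weighted reply is at most $dA_{ij}^2/\pi_{ij}=36d\theta K_{ij}$, so the variance is still at most 1, as in (14). Lemma 1 applies.

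In each round, agent $i$ is served at most $m/(p\theta)\le37d$ times in expectation. The expected cost of a round is therefore
$$O\big(p^{3/2}b+mpb+dp(\sqrt p\ln p+d)\big).$$
Multiplying by $T$ gives the stated cost. The queries are counted as before. ∎

## IV. A Hard Team Problem

The following standard bounds are used [25], [26]. A martingale started at zero, with at most $k$ increments of magnitude at most 1, ends above $a>0$ with probability at most $e^{-a^2/(2k)}$. The same bound holds for the centred sum of $k$ draws without replacement from a population in $[-1,1]$. By Chernoff's bound, a binomial variable with mean at most $a$ exceeds $2a$ with probability at most $e^{-a/3}$.

### A. System Description

*1) Agents:* There are $n$ *scouts*, with decisions $x_k$ and hidden signs $s_k\in\{\pm1\}$. The other $p-n\ge n$ agents are *followers*, with decisions $y_i$.

*2) Objective:* Let $\sigma(x)=\sin(\pi x/2)$ and $\phi(u)=\max\{0,2u-1\}^3$. For a group $S$ of scouts, put
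$$\Phi_S(\mathbf x)=\phi\Big(\frac1{|S|}\sum_{k\in S}s_k\sigma(x_k)\Big).$$
Then $\Phi_S(\mathbf s)=1$ and $\nabla\Phi_S(\mathbf s)=0$. For $k,l\in S$, direct differentiation gives
$$|\partial_k\Phi_S|\le\frac{10}{|S|},\qquad|\partial_k\partial_l\Phi_S|\le\frac{60}{|S|^2}+\frac{15}{|S|}\mathbf 1_{k=l}. \tag{15}$$

Each group in an indexed family has a set $Y_S$ of followers and a sign $a_S$. The objective is
$$J(\mathbf x,\mathbf y)=\frac\Lambda2\|\mathbf x-\mathbf s\|^2+\frac\mu2\|\mathbf y\|^2+\omega\sum_Sa_S\,\Phi_S(\mathbf x)\sum_{i\in Y_S}y_i. \tag{16}$$
The last sum is called the *interaction*. All signs $s_k$ and $a_S$ are independent and uniform unless stated otherwise.

*3) Observations:* The *members* of a group are the agents in $S$ and $Y_S$. A member *hits* $S$ if it queries a point with
$$\sum_{k\in S}s_k\sigma(x_k)>|S|/2.$$
A group contributes nothing to a query answer unless that query hits it. In particular, $a_S$ has no effect on a run until $S$ is hit.

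### B. Choice of the Groups

Assume the conditions of Theorem 2, with $c$ small. Then $p$ is large, and $\theta$ from (2) satisfies $\theta\ge1/p$. Set
$$\nu=\lfloor(40000\,\varepsilon)^{-2}\rfloor\ge64,\qquad D=\Big\lceil\frac1{10\nu\theta}\Big\rceil,\qquad q=\Big\lfloor\frac p{2D}\Big\rfloor,\qquad n=qD .$$
Since $\varepsilon^2/\theta\ge\varepsilon\sqrt p\ge\ln(pQ)$, it follows that
$$D\ge10^8\ln(pQ),\qquad\frac1{10\theta}\le\nu D\le\frac1{5\theta}\le\frac p5,\qquad\frac p4\le n\le\frac p2,\qquad q\ge\nu. \tag{17}$$
Put $N=n\nu\le p^2$ and $r_0=\lfloor q/64\rfloor\ge q/128$.

*Lemma 4 (Group Design):* Each of $n$ followers can be assigned $\nu$ disjoint groups of $D$ scouts so that:

(i) each scout lies in at most $2\nu D$ groups, and any two scouts share at most $2D$ groups;

(ii) any $r\le r_0$ groups together contain at least $7rD/8$ scouts.

*Proof:* Arrange the scouts in $D$ columns of size $q$. Independently for each follower and column, choose a uniform injection of that follower's $\nu$ groups into the column.

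The number of groups containing a given scout is binomial with mean $\nu D$. For two scouts in different columns, the number of shared groups is binomial with mean $n\nu/q^2\le D$. Two scouts in the same column share none. Thus (i) fails with probability at most $2p^2e^{-D/3}$.

Fix $r\le r_0$ groups and expose their elements one at a time. If $u$ earlier groups have the same follower as the current one, the next element repeats an earlier element with conditional probability at most $(r-u)/(q-u)\le1/64$. With $k=\lceil rD/8\rceil$, the probability of at least $k$ repeats is at most
$$\binom{rD}{k}64^{-k}\le(e/8)^k\le e^{-rD/8}.$$
Thus (ii) fails with probability at most $\sum_{r\ge1}(Ne^{-D/8})^r$. By (17), the two failure probabilities sum to less than 1. ∎

Fix such a family. In (16), let $Y_S$ consist of the follower assigned to $S$, and take
$$\omega=\frac1{2400\nu},\qquad\mu=\varepsilon,\qquad\Lambda=1+\frac1\varepsilon .$$

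Set $K_{ik}=K_{ki}=10\omega/D$ if scout $k$ lies in a group of follower $i$. For two scouts sharing $n_{kl}$ groups, set $K_{kl}=120\,\omega n_{kl}/D^2$. All other entries are zero. By (15) and $|y_i|\le2$, this matrix bounds the cross derivatives for every choice of signs. Its entries are at most $240\omega/D\le\theta\le\beta$, and its row sums are at most $260\omega\nu<1$.

Including the diagonal, the Hessian of the interaction has absolute row sums at most $320\omega\nu<1$. Its follower–follower block is zero. The second derivative of $J$ in a direction $(\mathbf x',\mathbf y')$ is therefore at least
$$\varepsilon^{-1}\|\mathbf x'\|^2-2\|\mathbf x'\|\|\mathbf y'\|+\varepsilon\|\mathbf y'\|^2\ge0 .$$
Its diagonal entries are at most $\Lambda+1\le2/\varepsilon$. Hence Assumptions 1–3 hold.

### C. The Cost of Hitting Groups

The next lemma shows that an agent must read a constant fraction of $D$ bits for each group it hits, up to $r_0$ groups. This holds however the messages are coded, and even though each hit may reveal all the signs in that group.

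*Lemma 5 (Hits Require Bits):* Let agent $j$ read $B_j$ bits and hit $H_j$ different groups. With probability at least $31/32$,
$$B_j\ge\frac D{20}\min\{H_j,r_0\}\quad\text{for all }j. \tag{18}$$

*Proof:* Fix the seed and the signs $a_S$, so that only $\mathbf s$ is random. Fix $j$ and $1\le r\le r_0$, and consider the event that $H_j\ge r$ and $B_j\le rD/20$.

On this event, form a *record* consisting of:

- the string read by agent $j$;
- its own sign, if it is a scout;
- the first $r$ groups $S_1,\dots,S_r$ that it hits, with ties broken in a fixed order;
- the indices $t_1\le\dots\le t_r$ of the queries at which it first hits them.

There are at most $4\cdot2^{rD/20}(QN)^r$ possible records.

Fix a possible record. For an arbitrary $\mathbf s$, simulate agent $j$ alone. Supply its incoming bits from the recorded string. Answer query $t$ from (16), using the recorded sign in the quadratic term and keeping only the groups $S_u$ with $t_u\le t$. Let $\mathbf x^{(u)}$ be the scout part of query $t_u$, or zero if that query is never made.

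By construction, $\mathbf x^{(u)}$ depends only on the signs in $S_1\cup\dots\cup S_{u-1}$. Therefore
$$Z=\sum_{u=1}^r\ \sum_{k\in S_u\setminus(S_1\cup\dots\cup S_{u-1})}s_k\,\sigma(x^{(u)}_k)$$
is the final value of a martingale with at most $rD$ increments of magnitude at most 1.

Suppose the fixed record is the true record for $\mathbf s$. Before query $t_r$, every group omitted from a simulated answer contributes zero to the true answer. By induction, the simulated and true query points agree up to and including query $t_r$. Each $\mathbf x^{(u)}$ then hits $S_u$. Lemma 4(ii) shows that $Z$ omits at most $rD/8$ repeated elements, so
$$Z>rD/2-rD/8=3rD/8 .$$
This has probability at most $e^{-9rD/128}$.

Since $9/128-(\ln2)/20>1/30$, a union bound over records bounds the probability of the event by $(4QNe^{-D/30})^r$. By (17), the sum over $j$ and $r$ is less than $1/32$. ∎

### D. The Loss from Missed Groups

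Let $H$ be the number of groups hit by at least one member.

*Lemma 6 (Loss):* If $\mathbb EH\le N/16$, then $\mathbb E[J(\hat{\mathbf v})-J(\mathbf v^*)]>\varepsilon p$.

*Proof:* For each of the $n$ followers with groups, let $G_i$ be the sum of its $\nu$ signs $a_S$. Let $G_i'$ be the sum over those of its groups that are hit, and let $n_i$ be their number.

Fix the seed and $\mathbf s$, and draw each $a_S$ only when $S$ is first hit. This does not change the distribution of the run. The signs not drawn are independent and uniform given the run, so $\mathbb E\,\hat y_iG_i=\mathbb E\,\hat y_iG'_i$. Each drawn sign is uniform given the past, so $G_i'$ is a martingale sum and $\mathbb E(G_i')^2=\mathbb En_i$. Averaging over the seed and $\mathbf s$, and applying the Cauchy–Schwarz inequality, gives
$$\sum_i\mathbb E\,\hat y_iG_i\ge-\sum_i\sqrt{\mathbb En_i}\ge-\sqrt{n\,\mathbb EH}\ge-\frac{n\sqrt\nu}4 .$$
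Also, $\mathbb EG_i^2=\nu$ and $\mathbb EG_i^4\le3\nu^2$, so Hölder's inequality gives $\mathbb E|G_i|\ge\sqrt{\nu/3}$.

Since $\nabla_{\mathbf x}J(\mathbf s,\mathbf y)=0$ for every $\mathbf y$, convexity gives
$$J(\hat{\mathbf v})\ge J(\mathbf s,\hat{\mathbf y})\ge\omega\sum_i\hat y_iG_i .$$
Choosing $\mathbf x=\mathbf s$, $y_i=-\operatorname{sign}G_i$, and zero for the remaining followers shows that $J(\mathbf v^*)\le\varepsilon n/2-\omega\sum_i|G_i|$. As $\omega\sqrt\nu\ge50\varepsilon/3$, the expected loss is at least
$$n\big(0.3\,\omega\sqrt\nu-\varepsilon/2\big)\ge4.5\,\varepsilon n>\varepsilon p .$$
∎

*Proof of Theorem 2:* Suppose (18) holds. If $H_j\le r_0$, then $H_j\le20B_j/D$. Otherwise $B_j\ge n/2560$, and Lemma 4(i) gives $H_j\le2\nu D\le5120\,\nu DB_j/n$. Since $H\le\sum_jH_j$, a protocol of cost $B$ satisfies
$$\frac{\mathbb EH}{N}\le\frac1{32}+B\Big(\frac{20}{n\nu D}+\frac{5120D}{n^2}\Big).$$
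By Lemma 6, the left side exceeds $1/16$ for an $\varepsilon$-optimal protocol. Hence
$$B=\Omega\big(\min\{n\nu D,\ n^2/D\}\big).$$
By (17) and $\theta^2\le\varepsilon^2/p$, we have $n\nu D\ge p/(40\theta)\ge M/40$. Finally, $D=O(\varepsilon^2/\theta)$ gives $n^2/D=\Omega(M)$. ∎

The two terms explain the exponent. At fixed accuracy, informing every follower about its own groups costs about $pD$ bits. Fully informing enough scouts to meet most groups costs about $p^2/D$. The two costs agree at $D\approx\sqrt p$, and Lemma 5 rules out anything substantially cheaper.

### E. Necessary Ingredients

*Proof of Theorem 4:* Now take $n=\lfloor p/2\rfloor$, $\Lambda=\mu=1$ and $\omega=10^{-3}$ in (16). Let $J_0$ be the objective without the interaction.

In parts (a)–(c), different groups have disjoint members and $|Y_S|\le|S|$. By (15), the Hessian of the interaction has absolute row sums at most $160\omega$. Its off-diagonal entries within a group are at most $120\omega/|S|$, which is at most $1/p$ when $|S|\ge7n/8$.

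Thus $J$ is $\frac12$-strongly convex, and $L=2$ is valid. The minimiser has $\mathbf x=\mathbf s$ and $y_i=-\omega a_S$ for $i\in Y_S$. If $S$ is never hit, reversing $a_S$ leaves the run unchanged. Averaging over that sign gives
$$\mathbb E[J(\hat{\mathbf v})-J(\mathbf v^*)]\ge\frac{\omega^2}4\sum_S|Y_S|\,\Pr(S\text{ is never hit}). \tag{19}$$

Call an agent *informed* if it reads more than $n/100$ bits. Until its first hit, an agent receives the same answers as under $J_0$. Given the seed, the queries made by uninformed agents up to and including their first hits therefore lie in a set of at most $4pQ\,2^{n/100}$ points that does not depend on $\mathbf s$. Call $\mathbf s$ *typical* if all these points satisfy
$$\sum_{k=1}^ns_k\sigma(x_k)\le n/4. \tag{20}$$
Each point violates (20) with probability at most $e^{-n/32}$. For small $c$ and large $p$, $\mathbf s$ is typical with probability at least $9/10$.

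*Part (a).* Fix a typical $\mathbf s$ and run the protocol on $J_0$. If it sends at most $n^2/800$ bits, at most $n/8$ agents are informed. Form a single group $S$ from the uninformed scouts, and let $Y_S$ consist of $\lceil n/2\rceil$ uninformed followers. By (20), every query of a member satisfies
$$\sum_{k\in S}s_k\sigma(x_k)\le n/4+n/8<|S|/2 .$$
Adding this group, with either sign, leaves the run unchanged. By (19), the loss is at least $\omega^2n/8$ for one of the signs.

*Part (b).* Use one group containing all scouts, with $|Y_S|=n$. If no agent is ever informed, (20) prevents any hit when $\mathbf s$ is typical. By (19), the expected loss is at least $0.9\,\omega^2n/4$.

*Part (c).* Let $D=\lceil100\ln(pQ)\rceil$, which is at most $n/16$ for small $c$ and large $p$. Choose $\lfloor n/(16D)\rfloor$ disjoint $D$-subsets of $\{1,\dots,n\}$ uniformly at random. Use these as groups, and let $Y_S$ be the followers with the same indices as $S$. By (15), each resulting objective has a coupling matrix with row sums at most $130\omega<1$. The programs do not depend on this matrix.

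Consider one group $S$. Condition on the seed, a typical $\mathbf s$, and all other groups and their signs. Then $S$ is a uniform $D$-subset of the set $U$ of unused indices, and $|U|\ge15n/16$. The *reference run*, on the objective with $S$ deleted, is independent of $S$. It agrees with the true run until $S$ is first hit.

If the reference run sends $B'$ bits, it has at most $100B'/n$ informed agents. The probability that one of them is a member of $S$ is at most $107DB'/n^2$.

For a query by an uninformed agent with index in $U$, (20) shows that the mean of $s_k\sigma(x_k)$ over $U$ is at most $1/3$. Its mean over $S$ exceeds $1/2$ with probability at most $e^{-D/72}$.

The reference objective is itself admissible. For a protocol of cost $B\le n^2/(1070D)$, it follows that
$$\Pr(S\text{ is hit})\le\frac1{10}+\frac{107DB}{n^2}+pQe^{-D/72}\le\frac3{10}.$$
Since $\sum_S|Y_S|\ge n/32$, (19) gives an expected loss of at least $0.7\,\omega^2n/128$.

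*Part (d).* Let $S$ contain all scouts. Give scout $k$ the objective $\frac12(x_k-s_k)^2$. Give $n$ followers the objectives $\frac12y_i^2+\omega a_iy_i\Phi_S(\mathbf x)$, with independent uniform signs $a_i$, and give any remaining follower $\frac12y_i^2$.

The Jacobian of $F$ is the identity plus one off-diagonal block, with entries at most $10\omega/n$ and norm at most $10\omega$. The game therefore belongs to the stated class. Its equilibrium has $y_i=-\omega a_i$.

The sign $a_i$ affects the run only if follower $i$ itself hits $S$. For typical $\mathbf s$, this requires that follower to be informed. If $B\le n^2/250$, the expected number of followers that hit is at most $n/10+100B/n\le n/2$. Averaging over the signs gives $\mathbb E\|\hat{\mathbf v}-\mathbf v^*\|^2\ge\omega^2n/2$.

Taking $c$ small enough proves all four parts. ∎

The example in part (b) also applies to the update rule of [1]. A follower that starts at zero and moves only along its own gradient stays at zero until it hits the group, and for typical $\mathbf s$ it must first become informed. Within the query limit, that rule therefore needs $\Omega(p^2)$ bits from this starting point, whatever communication rates are used. The protocol of Fig. 1 needs $O(p)$.

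## V. Conclusion

Known and bounded total coupling allows a convex team with bounded decisions to avoid all-to-all communication. At a fixed small loss per agent, and under the conditions of Theorems 1 and 2, the worst-case cost is of order $p^{3/2}$ bits. It falls to order $p$ when the coupling bounds are spread evenly. A protocol attaining these orders uses strong links at rates proportional to their coupling, and leaves the rest to randomly chosen auditors.

Theorem 4(c) shows a limit of the on-line coupling estimation proposed in [1]. In the worst case, no estimator within the query limit can replace prior knowledge of who may interact with whom.

Three questions remain open. The lower bounds restrict the number of gradient evaluations, and it is not shown here that the exponent $3/2$ survives unlimited evaluation. With only local knowledge of $K$, the upper and lower bounds differ by a factor of $1/\varepsilon$ and logarithms. Finally, the protocol waits for messages within each round, and it is not known whether a method that never waits can attain the same cost.
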